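# The Adaptive Steepest Descent Method on Quadratics: Sharp Rates, and Thresholds That Beat Steepest Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive steepest descent (ASD) method of Zhou, Gao and Dai has a threshold $\kappa$ and a relaxation parameter $\delta$. On strictly convex quadratics with condition number $K$, its known convergence factor is worse than $c=(K-1)/(K+1)$, the sharp worst-case factor of the steepest descent and Barzilai-Borwein methods. We find the exact one-step factor of ASD. For $\kappa(1+\delta)\le1$, we prove that the relative energy-norm error after $k$ steps is at most $1.69\,c^k$, and we determine exactly when the worst-case asymptotic factor is smaller than $c$. If $\kappa\to0$ and $\kappa K\to\infty$, the worst-case iteration count of ASD is asymptotically at least $\gamma=4.591\ldots$ times smaller than that of steepest descent, uniformly in the dimension. The constant $\gamma$ in this statement is best possible. Finally, a threshold tuned to a large spectral gap reduces the order of the iteration count in $K$.

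**Keywords:** gradient method; adaptive step-size; minimal gradient method; worst-case convergence rate; Lyapunov function.

## 1 Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and condition number $K=\lambda_n/\lambda_1>1$. Our subject is the problem
$$\min f(x)=\tfrac12x^TAx-d^Tx,$$
with solution $x^*$, and the iteration $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=Ax_k-d$. The iteration stops if $g_k=0$. Errors are measured in the norm $\|x\|_A=\sqrt{x^TAx}$, and $N_\varepsilon$ is the first $k$ with $\|x_k-x^*\|_A\le\varepsilon\|x_0-x^*\|_A$.

The steepest descent (SD) and minimal gradient (MG) step-sizes are
$$\alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k},\qquad \alpha_k^{MG}=\frac{g_k^TAg_k}{g_k^TA^2g_k}.$$
Both methods end up zigzagging [1, 6, 10], and both have the worst-case factor
$$c=\frac{K-1}{K+1}.$$
For large $K$ this corresponds to $N_\varepsilon\approx\frac K2\log\frac1\varepsilon$.

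To escape these worst cases, Zhou, Gao and Dai [13] monitor the ratio $r_k=\alpha_k^{MG}/\alpha_k^{SD}$. Given $\kappa,\delta\in(0,1)$, their adaptive steepest descent (ASD) method takes
$$\alpha_k=\begin{cases}\alpha_k^{MG},&\text{if } r_k>\kappa\quad\text{(an MG step)};\\ \alpha_k^{SD}-\delta\alpha_k^{MG},&\text{if } r_k\le\kappa\quad\text{(a relaxed step)}.\end{cases}\tag{1}$$
Their main theorem [13, Theorem 3.1] is the estimate
$$\|x_{k+1}-x^*\|_A<\sqrt{c^2+(1-c^2)\max\{\kappa,1-\kappa\}^2}\;\|x_k-x^*\|_A.\tag{2}$$
They note that this guarantee is weaker than that of SD, although ASD is much faster in their experiments.

The theory of the Barzilai-Borwein (BB) method [2] has since advanced further. Its $R$-linear convergence [3] was quantified by Li and Sun [8] with the factor $1-1/K$, which Li and Huang [9] extended to a class of retarded and hybrid rules. Yang and Yuan [11] proved that the worst-case asymptotic factor of either BB rule is exactly $c$, and they gave a Lyapunov function in [12]. Thus SD, MG and BB share the same worst-case factor. We know of no earlier improvement of (2).

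In this paper we leave the method (1) unchanged and prove the following.

- For all parameters, we give the best one-step estimate (Theorem 2.1).
- If $\kappa(1+\delta)\le1$, then $\|x_k-x^*\|_A\le1.69\,c^k\|x_0-x^*\|_A$ (Theorem 3.2). In this range, the worst-case asymptotic factor is smaller than $c$ exactly when $\kappa$ lies in an explicit interval (Theorem 3.3).
- If $\kappa\to0$ and $\kappa K\to\infty$, then $N_\varepsilon\le(1+o(1))\frac K{2\gamma}\log\frac1\varepsilon$ for $\varepsilon\le\frac12$, where $\gamma=4.591\ldots$. No larger constant makes this statement true (Theorems 4.3 and 4.5).
- If $A$ has $m$ distinct eigenvalues and $K\ge e^{2m-2}$, a threshold depending on the spectrum gives $N_\varepsilon=O(K^{1-1/(2m-2)}\log K\log\frac1\varepsilon)$ for $\varepsilon\le\frac12$ (Theorem 4.2).

All the upper bounds hold for every starting point. Section 2 treats a single step and the two-dimensional examples, Section 3 the convergence rate, and Section 4 small thresholds. Section 5 discusses what remains open.

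## 2 Worst cases in two dimensions

The method is invariant under scaling of $f$, so we take $\lambda_n=1$ and $\lambda_1=1/K$ unless stated otherwise. For a function $\phi$ of the spectral variable $\lambda$, write $\langle\phi\rangle_k=g_k^T\phi(A)g_k$, and put
$$E_k=\langle\lambda^{-1}\rangle_k=\|x_k-x^*\|_A^2,\qquad G_k=\langle1\rangle_k=\|g_k\|_2^2,\qquad \alpha_*=\frac2{\lambda_1+\lambda_n}.$$
Define a probability measure $\nu_k$ on the spectrum by $\int\phi\,d\nu_k=\langle\lambda\phi\rangle_k/\langle\lambda\rangle_k$. Then
$$1/\alpha_k^{MG}=\int\lambda\,d\nu_k,\qquad \alpha_k^{SD}=\int\lambda^{-1}d\nu_k,\qquad \nu_{k+1}\propto(1-\alpha_k\lambda)^2\nu_k.\tag{3}$$
The Cauchy and Kantorovich inequalities give $1-c^2\le r_k\le1$. With $\theta_k=\alpha_k/\alpha_k^{SD}$, expanding the squares gives
$$E_{k+1}=E_k-(2-\theta_k)\alpha_kG_k,\qquad G_{k+1}=(1-2\theta_k+\theta_k^2/r_k)G_k.\tag{4}$$
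For ASD we have $\theta_k=\theta(r_k)$, where $\theta(r)=r$ if $r>\kappa$ and $\theta(r)=1-\delta r$ otherwise. We call a nonzero gradient *extremal* if it lies in the sum of the eigenspaces of $\lambda_1$ and $\lambda_n$.

**Theorem 2.1** *For $r\in[1-c^2,1]$, let $u(r)$ be the larger root of $u^2-r(K+1)u+rK=0$, and put $J(r)=1+(1-r)u(r)^2/(rK)$. For all $\kappa,\delta\in(0,1)$, the ASD method satisfies*
$$\frac{E_{k+1}}{E_k}\le1-\frac{\theta(r)(2-\theta(r))}{J(r)},\qquad r=r_k.\tag{5}$$
*For each $r$, equality holds at some extremal gradient. Hence the supremum of the right-hand side over $r$ is the square of the exact one-step factor.*

**Proof:** In this proof scale so that $\lambda_1=1$ and $G_k=1$. Put $u=\langle\lambda\rangle_k$, so that $\langle\lambda^2\rangle_k=u^2/r$. By (4) it suffices to show $uE_k\le J(r)$. If $r=1$, then $g_k$ is an eigenvector and both sides equal $1$.

Let $r<1$. From $\langle(\lambda-1)(K-\lambda)\rangle_k\ge0$ we get $u\le u(r)$. The Cauchy inequality $\langle\lambda-1\rangle_k^2\le\langle(\lambda-1)/\lambda\rangle_k\langle\lambda(\lambda-1)\rangle_k$ gives the classical Gauss-Radau bound (see [4])
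$$uE_k\le1+(1-r)\,u\,\frac{u-1}{u-r}.$$
The right-hand side increases with $u\ge1$ and equals $J(r)$ at $u=u(r)$. Finally, $u(r)\in[1,K]$, and an extremal unit gradient with $\langle\lambda\rangle_k=u(r)$ has ratio $r$ and gives equality throughout. □

The Kantorovich inequality, applied to the equality case, gives $J\le1/(1-c^2)$. So (5) implies (2). For $\kappa=\frac12$ and $r\downarrow\frac12$, the right-hand side of (5) tends to $1-3/K+O(K^{-2})$, whereas $c^2=1-4/K+O(K^{-2})$. An analysis of $E_k$ one step at a time therefore cannot reach the factor $c$ in general.

We next look for trajectories that remain slow. Put
$$\chi(r)=\delta(2+\delta)r^2-(1+2\delta+c^2)r+1.$$
Let $r_*$ be the smallest root of $\chi$ in $(0,1)$, with $r_*=1$ if there is none.

**Lemma 2.2** (a) *Let $g_k$ be extremal. If $\alpha_k^{MG}=\alpha_*$, then $r_k=1-c^2$. If $\alpha_k^{SD}-\delta\alpha_k^{MG}=\alpha_*$, then $\chi(r_k)=0$.*

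(b) *If $\kappa\ge r_*$, some ASD trajectory satisfies $E_k=c^{2k}E_0>0$ for all $k$.*

(c) *If $\kappa\le1-c^2<r<1$, some ASD trajectory satisfies $G_k=(1-r)^kG_0>0$ for all $k$.*

**Proof:** (a) The step $\alpha_*$ multiplies the two components of $g_k$ by $\pm c$. Hence $1-2\theta+\theta^2/r_k=c^2$ by (4). Substitute $\theta=r_k$ or $\theta=1-\delta r_k$.

(b) Put $y=1-\delta r_*$. The equation $\chi(r_*)=0$ reads $y^2/r_*=2y-1+c^2$, and $r_*<1$ then gives $|y-1|<c$. The extreme eigenvalues of $\alpha_*A$ are $1\pm c$, so there is an extremal unit vector $g_0$ with $\langle\alpha_*\lambda\rangle_0=y$. It satisfies $\langle\alpha_*^2\lambda^2\rangle_0=2y-1+c^2$. Thus $r_0=r_*\le\kappa$ and $\alpha_0=y\alpha_0^{SD}=\alpha_*$. The components are multiplied by $\pm c$, and the situation repeats.

(c) Take an extremal $g_0$ with $r_0=r$. If $\nu_k$ has weights $w$ and $1-w$, then $1/r_k=1+w(1-w)(K-1)^2/K$ by (3). An MG step interchanges the two weights. So $r_k=r>\kappa$ for all $k$, and (4) applies. □

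## 3 Convergence rate analyses

If $\kappa(1+\delta)\le1$, and in particular if $\kappa\le\frac12$, the ASD step satisfies
$$\alpha_k^{MG}\le\alpha_k\le\alpha_k^{SD}.\tag{6}$$
Put $a=K/(K+1)$ and $b=1/(K+1)$, and define
$$U_k=\frac{\langle(1-\lambda)/\lambda\rangle_k}{1-\lambda_1},\qquad W_k=\frac{\langle\lambda(\lambda-\lambda_1)\rangle_k}{1-\lambda_1},\qquad \Phi_k=U_k^aW_k^b.$$
The geometric mean with these exponents comes from Yang and Yuan [11, 12], who apply it to the two extreme components of the gradient. We apply it to two quadratic forms that involve the whole spectrum, which gives constants independent of the dimension.

Under (6), if $g_k$ is an eigenvector then $g_{k+1}=0$. Otherwise the numbers
$$p=1-\alpha_k\lambda_1,\qquad q=\alpha_k-1,\qquad z=\sqrt{q/p}$$
are positive. They satisfy $ap+bq=c$, and $z=1$ means $\alpha_k=\alpha_*$.

**Lemma 3.1** *There is a continuous function $\Theta:(0,\infty)\to(0,1]$, depending only on $K$, such that* (6) *implies $\Phi_{k+1}\le c^2\Theta(z)\Phi_k$. It satisfies $\Theta(z)<1$ for $z\ne1$, and $\Theta(z)\to0$ as $z\to0$ or $z\to\infty$.*

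**Proof:** Put $t=1-\alpha_k\lambda\in[-q,p]$. Up to constant factors, the weights defining $U$ and $W$ are $(t+q)/\lambda$ and $\lambda(p-t)$, and the step multiplies them by $t^2$. Condition (6) says that $\langle\lambda t\rangle_k\le0\le\langle t\rangle_k$.

*Case $z\le1$.* Here $U_{k+1}\le p^2U_k$. Put $s=(p+q)/2$ and $\bar q=zs$. Expanding $(t+q)(t-s)^2\ge0$ gives
$$t^2(p-t)\le\bar q^2(p-t)+\frac{2s(s^2-pq)}p\,t.$$
Since $s^2\ge pq$ and $\langle\lambda t\rangle_k\le0$, we get $W_{k+1}\le\bar q^2W_k$. We may therefore take
$$\sqrt{\Theta(z)}=\frac{p^a\bar q^b}c=\frac{(z(1+z^2)/2)^b}{a+bz^2}\le\frac{((1+z^2)/2)^{2b}}{a+bz^2}\le1.$$
The first inequality is strict for $z<1$. The second is Bernoulli's inequality, as $2b\le1$.

*Case $z\ge1$.* Here $W_{k+1}\le q^2W_k$. Note that $p=(K-1)/(K+z^2)$ and $q=z^2p$, and put
$$\bar p=\frac{K-1}{K-1+2z},\qquad s=z\bar p.$$
Then $ps^2=q\bar p^2$, and
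$$p+q\ge2s,\qquad 1-(1+s)^2/K\le\bar p^2.\tag{7}$$
Indeed, after clearing denominators these become $(K-1)(z-1)^2\ge0$ and $(K-1+z+Kz)^2\ge4Kz(K-1+z)$. Now use the identity
$$t^2(t+q)+(p-t)(t+s)^2=(p+q-2s)t^2+(2ps-s^2)t+ps^2.\tag{8}$$
Since $\langle t(1-t)/\lambda\rangle_k=\alpha_k\langle t\rangle_k\ge0$, we have $\langle t/\lambda\rangle_k\ge\langle t^2/\lambda\rangle_k\ge0$. Hence
$$\langle t^2(t+q)/\lambda\rangle_k\le\langle(Bt+q\bar p^2)/\lambda\rangle_k,\qquad B=p+q-2s+2ps-s^2.$$
Setting $t=1$ in (8) and using $1-p=(1+q)/K$ gives $B+q\bar p^2=(1+q)(1-(1+s)^2/K)$. So $B\le\bar p^2$ by (7), and $U_{k+1}\le\bar p^2U_k$.

We take $\sqrt{\Theta(z)}=\bar p^aq^b/c$. This equals $1$ at $z=1$ and tends to $0$ as $z\to\infty$. For $z>1$,
$$\frac d{dz}\log(\bar p^Kq)=\frac{2K}{z(K+z^2)}-\frac{2K}{K-1+2z}<0,$$
because $z(K+z^2)-(K-1+2z)=(z-1)(K+z^2+z-1)>0$. □

**Theorem 3.2** *Every gradient method satisfying* (6)*, in particular ASD with $\kappa(1+\delta)\le1$, obeys*
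$$\|x_k-x^*\|_A\le C_K\,c^k\|x_0-x^*\|_A\quad(k\ge0),\qquad C_K^2=\Big(1+\frac1K\Big)(2K)^{1/(K+1)}.$$
*Here $C_K<2^{3/4}<1.69$, and $C_K\to1$ as $K\to\infty$.*

**Proof:** Since $U_0+W_0\le E_0$, the weighted arithmetic-geometric mean inequality and Lemma 3.1 give
$$\Phi_j\le c^{2j}a^ab^bE_0=c^{2j}aK^{-b}E_0.\tag{9}$$
If $E_{j+1}\le c^2E_j$ for all $j<k$, we are done. Otherwise let $j<k$ be the last index with $E_{j+1}>c^2E_j$.

As a function of the step-size, $E_{j+1}$ decreases on $[0,\alpha_j^{SD}]$ and is at most $c^2E_j$ at $\alpha_*$. Hence $1\le\alpha_j^{MG}\le\alpha_j<\alpha_*$. This gives $\langle\lambda^2\rangle_j>\frac{1+\lambda_1}2\langle\lambda\rangle_j$, so
$$W_j\ge\tfrac12\langle\lambda\rangle_j\ge E_j/(2K^2).$$

Convexity of $(1-\alpha_j\lambda)^2$ in $\lambda$ gives $E_{j+1}\le p^2U_j+q^2(E_j-U_j)$. This bound is convex in the step-size, and it equals $(c/a)^2U_j$ at $1$ and $c^2E_j$ at $\alpha_*$. Since $E_{j+1}>c^2E_j$, it follows that
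$$E_{j+1}\le(c/a)^2U_j\le(c/a)^2U_j^aE_j^b\le(c/a)^2(2K^2)^b\Phi_j.$$
Together with (9) and $E_k\le c^{2(k-j-1)}E_{j+1}$, this yields $E_k\le a^{-1}(2K)^bc^{2k}E_0$, as claimed. Finally, $\log C_K^2$ has derivative $-\log(2K)/(K+1)^2<0$, and $C_1^2=2\sqrt2$. □

Let $\rho(K,\kappa,\delta)$ be the supremum of $\limsup_k\|x_k-x^*\|_A^{1/k}$ for ASD over all dimensions, all matrices of condition number $K$ and all starting points.

**Theorem 3.3** *Let $\kappa(1+\delta)\le1$. Then $\rho(K,\kappa,\delta)<c$ if*
$$1-c^2<\kappa<r_*,\tag{10}$$
*and $\rho(K,\kappa,\delta)=c$ otherwise. Under* (10) *there are $\bar\rho<c$ and $C$, depending only on $K,\kappa,\delta$, such that $\|x_k-x^*\|_A\le C\bar\rho^k\|x_0-x^*\|_A$ for all $k$.*

**Proof:** If (10) fails, apply Theorem 3.2 and Lemma 2.2(b) or (c). Assume (10). After normalizing $G_k=1$, the bracket $\langle\cdot\rangle_k$ is integration against a probability measure on $[1/K,1]$. These measures form a weakly compact set, on which $\alpha^{MG},\alpha^{SD},r,E,U,W$ are continuous.

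We claim that $\Phi_{k+1}\le\bar\rho^2\Phi_k$ for a uniform $\bar\rho\in(0,c)$. If not, there is a sequence of measures, all using the same branch of (1), along which $\Phi_{k+1}/\Phi_k\to c^2$. By Lemma 3.1 the step-sizes tend to $\alpha_*$. A limit measure satisfies $\alpha^{MG}\le\alpha_*\le\alpha^{SD}$. It is therefore not a point mass at an endpoint, and it has $U,W>0$.

The step $\alpha_*$ multiplies each of $U$ and $W$ by at most $c^2$, so for the limit measure both factors equal $c^2$. As $|1-\alpha_*\lambda|<c$ on $(1/K,1)$, this measure is supported on the endpoints. Lemma 2.2(a) now gives $1-c^2=r\ge\kappa$ on the MG branch, and $\chi(r)=0$ with $r\le\kappa$ on the relaxed branch. Both contradict (10).

Next, there is a uniform $C'$ such that $E_{j+1}>\bar\rho^2E_j$ implies $E_j\le C'\Phi_j$. Otherwise some limit measure would have $\Phi_j=0$ and $E_{j+1}\ge\bar\rho^2E_j>0$. But $\Phi_j=0$ forces a point mass, for which (6) gives $E_{j+1}=0$.

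If $j<k$ is the last index with $E_{j+1}>\bar\rho^2E_j$, we obtain $E_k\le\bar\rho^{2(k-j-1)}E_j\le C'\bar\rho^{2k-2}E_0$. If there is no such index, then $E_k\le\bar\rho^{2k}E_0$. □

As $K\to\infty$, $\chi(r)$ tends to $(1-\delta r)(1-(2+\delta)r)$, so the interval (10) tends to $(0,1/(2+\delta))$. For the default values $\kappa=\delta=\frac12$ of [13], condition (10) reduces to $\frac12<c^2<\frac58$. With those values, ASD has exactly the worst-case factor of SD for every $K\ge9$. This leads us to smaller thresholds.

## 4 Iteration counts for small thresholds

Throughout this section $1/K\le\kappa\le1/e$, so (6) holds for every $\delta\in(0,1)$. Fix $N$ with $E_N>0$, consider only the steps $k<N$, and put
$$\Lambda=\log(E_0/E_N),\qquad Z=K(1+\Lambda),\qquad \bar\kappa=\kappa\log(1/\kappa).$$
By (4), $E_{k+1}\le E_k-\alpha_kG_k\le(1-\alpha_k/K)E_k$. Since $\alpha_k\ge1$,
$$N\le\sum_{k<N}\alpha_k\le K\Lambda.\tag{11}$$
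A relaxed step satisfies
$$\alpha_k\ge\frac1{r_k}-1\ge\frac1{2r_k}\ge\frac1{2\kappa},\qquad G_{k+1}\le\frac{G_k}{r_k}.\tag{12}$$
Hence there are at most $2\kappa K\Lambda$ relaxed steps, and at most $2\kappa Z$ maximal runs of consecutive MG steps.

Given $\tau>0$, call an index $k<N-1$ *$\tau$-clean* if steps $k$ and $k+1$ are MG steps and $\nu_j(\{\lambda<\tau\})\le\frac14$ for $j=k,k+1$. Part (a) of the next lemma is known [1, 10].

**Lemma 4.1** (a) *An MG step does not decrease the variance of $\nu_k$.*

(b) *The sum of $\alpha_k$ over the $\tau$-clean indices is at most $10\bar\kappa Z/\tau$.*

**Proof:** Let $k$ be an MG step, and work in the inner product $(x,y)_A=x^TAy$. The normalizations $v_0,v_1$ of $g_k,g_{k+1}$ are orthonormal. The compression of $A$ to their span has diagonal entries $\mu_i=1/\alpha_{k+i}^{MG}$. Since $(A-\mu_0I)g_k=-\mu_0g_{k+1}$, its off-diagonal entry $\sigma$ satisfies
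$$\sigma^2=\mu_0^2\langle\lambda\rangle_{k+1}/\langle\lambda\rangle_k=\operatorname{Var}\nu_k.$$
Also $\operatorname{Var}\nu_{k+1}=\|(A-\mu_1I)v_1\|_A^2\ge(Av_1,v_0)_A^2=\sigma^2$, which proves (a).

Put $h_k=r_kG_k=\langle\lambda\rangle_k^2/\langle\lambda^2\rangle_k$. Then $h_{k+1}/h_k=\sigma^2/(\mu_0\mu_1)\le1$. Suppose that $k$ is $\tau$-clean. The projection of a unit vector $y_0v_0+y_1v_1$ on the eigenspaces with $\lambda<\tau$ has norm at most $(|y_0|+|y_1|)/2\le1/\sqrt2$. So the eigenvalues of the compression are at least $\tau/2$. Hence $\sigma^2\le(\mu_0-\tau/2)\mu_1$, and
$$\log(h_k/h_{k+1})\ge\tau\alpha_k/2.$$

In a run of MG steps $i,\dots,j$, both $h$ and $G$ are nonincreasing, and $h_i/h_j\le\kappa^{-1}G_i/G_{j+1}$. Summing over the runs and using (12), we get
$$\frac\tau2\sum_{\rm clean}\alpha_k\le2\bar\kappa Z+\log\frac{G_0}{G_N}+\sum_{\rm relaxed}\log\frac1{r_k}.$$
The function $r\log(1/r)$ increases on $(0,1/e]$. So $\bar\kappa K\ge\log K\ge1$, and the middle term is at most $\Lambda+\log K\le\bar\kappa Z$. For a relaxed step, $\log(1/r_k)\le2\alpha_kr_k\log(1/r_k)\le2\bar\kappa\alpha_k$. By (11), the right-hand side is at most $5\bar\kappa Z$. □

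The design of ASD in [13] was motivated by spectra that split into small and large eigenvalues. Prescribed long and short steps are known to exploit such spectra [5, 7]. The following theorem shows that the rule (1) does so as well.

**Theorem 4.2** *Suppose $\Gamma=\lambda_{i+1}/\lambda_i\ge e^2$ for some $i$, and take $\kappa=\sqrt{\lambda_i\lambda_{i+1}}/\lambda_n$. For all $\delta,\varepsilon\in(0,1)$ and every starting point, ASD satisfies*
$$N_\varepsilon\le1+16\,\frac{K\log K}{\sqrt\Gamma}\Big(1+2\log\frac1\varepsilon\Big).$$

**Proof:** We have $1/K\le\kappa\le\kappa/\lambda_{i+1}=\lambda_i/\kappa=\Gamma^{-1/2}\le1/e$. Take $\tau=\lambda_{i+1}$. At an MG step $j$,
$$\nu_j(\{\lambda<\tau\})\le\lambda_i\alpha_j^{SD}\le\lambda_i\alpha_j/\kappa=\alpha_j/\sqrt\Gamma.$$
So an index $k$ that is not $\tau$-clean is a relaxed step, or ends an MG run, or has $\max\{\alpha_k,\alpha_{k+1}\}>\sqrt\Gamma/4$. By (11) and Lemma 4.1,
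$$N\le4\kappa Z+\frac{8Z}{\sqrt\Gamma}+\frac{10\bar\kappa Z}\tau\le(12+10\log K)\frac Z{\sqrt\Gamma}.$$
Use $\log K\ge2$ and take $N=N_\varepsilon-1$, for which $\Lambda<2\log(1/\varepsilon)$. □

A matrix with $m$ distinct eigenvalues has a gap with $\Gamma\ge K^{1/(m-1)}$, which gives the bound stated in Section 1. If the spectrum lies in $[\lambda_1,B\lambda_1]\cup[\lambda_n/B,\lambda_n]$ with $K\ge e^2B^2$, the count is $O(B\sqrt K\log K\log\frac1\varepsilon)$ for $\varepsilon\le\frac12$. On these same matrices, SD, MG and BB all have trajectories with factor $c$.

We now drop all assumptions on the interior of the spectrum. Let $\omega=0.27846\ldots$ solve $\omega e^{1+\omega}=1$, and put
$$\gamma=1+1/\omega=4.591\ldots.$$
The function $(y-1)e^{-\omega y}$ attains its maximum value $1$ at $y=\gamma$. Therefore
$$|1-y|\le e^{\omega y}\quad(y\ge0),\qquad \log(\gamma-1)=\omega\gamma.\tag{13}$$

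**Theorem 4.3** *There is an absolute constant $C$ with the following property. Let $16/K\le\kappa\le1/16$ and $\ell=\min\{\kappa K,1/\kappa\}^{1/4}$. For all $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$, in every dimension and from every starting point, ASD satisfies*
$$N_\varepsilon\le\Big(1+C\,\frac{\log\ell}\ell\Big)\frac K{2\gamma}\log\frac1\varepsilon.$$

**Proof:** For $2\le\ell<112$ the claim follows from (11) with $C$ large, so let $\ell\ge112$. Put
$$\tau=\frac1{2\ell},\qquad T=\frac{28\ell^2}\kappa,\qquad H=\ell T,\qquad \Delta=Z\,\frac{\log\ell}\ell.$$
Then $K\ge\ell^8$, $T/K\le28/\ell^2$ and $H/K\le28/\ell\le\frac14$. By (12), every step with $\alpha_k\le\ell^2$ is an MG step.

Call a step *short* if $\alpha_k\le\ell$. Let $S$ be the sum of the short step-sizes, and $L$ the sum of the step-sizes in $(\ell,H]$. We shall prove, with absolute implied constants, that
$$2N\le S+O(\Delta),\qquad S\le\omega L+O(\Delta),\qquad 2(S+L)\le K\Lambda+O(\Delta).\tag{14}$$
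These give $4\gamma N\le2(S+S/\omega)+O(\Delta)\le K\Lambda+O(\Delta)$. The theorem follows by taking $N=N_\varepsilon-1$.

*First inequality.* At an MG step, $\langle\lambda^3\rangle_k\le\langle\lambda^2\rangle_k=\langle\lambda\rangle_k/\alpha_k$. Hence
$$\langle\lambda\rangle_{k+1}\le(\alpha_k-1)\langle\lambda\rangle_k\le e^{\alpha_k-2}\langle\lambda\rangle_k.$$
At any step, $\langle\lambda\rangle_{k+1}\le\alpha_k^2\langle\lambda\rangle_k$. Multiplying these bounds and using $\langle\lambda\rangle_0/\langle\lambda\rangle_N\le K^2e^\Lambda$, we obtain
$$2N\le S+\sum_{\alpha_k>\ell}(2+2\log\alpha_k)+\Lambda+2\log K.$$
By (11), the terms after $S$ are $O(\Delta)$.

*Second inequality.* Write $[\phi]_k=\langle\phi\,\mathbf 1_{\{\lambda<\tau\}}\rangle_k$ and $\zeta=E_N/K$, so that $\zeta\le G_k$ for all $k\le N$. Define
$$\psi_k(t)=t+T\log\big(\zeta+[e^{-2t\lambda}]_k\big),\qquad \Psi_k=\min_{t\ge0}\psi_k(t).$$
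The function $\psi_k$ is convex and tends to infinity. Let $t_k$ be a minimizer. By (13), $\psi_{k+1}(t+\omega\alpha_k)\le\psi_k(t)+\omega\alpha_k$, so every step satisfies
$$\Psi_{k+1}\le\Psi_k+\omega\alpha_k.\tag{15}$$
If $\alpha_k>H$, we use $|1-\alpha_k\lambda|\le(\alpha_k/T)e^{T\lambda}$ instead and get
$$\Psi_{k+1}-\Psi_k\le T+2T\log(\alpha_k/T)\le\alpha_k(1+2\log\ell)/\ell.\tag{16}$$

For a short step and $\lambda<\tau$, we have $\frac12\le1-\alpha_k\lambda\le e^{-\alpha_k\lambda}$. Thus $\Psi_{k+1}\le\Psi_k$. If $t_k\ge\alpha_k$, then moreover
$$\Psi_{k+1}\le\psi_{k+1}(t_k-\alpha_k)\le\Psi_k-\alpha_k.\tag{17}$$

Consider a short step with $t_k<\alpha_k$. Then $\psi_k'(\alpha_k)\ge0$, so $2T[\lambda e^{-2\alpha_k\lambda}]_k\le\zeta+[1]_k$. We have $2\alpha_k\tau\le1$ and $[1]_k\le4G_{k+1}$. Therefore
$$[\lambda]_{k+1}\le[\lambda]_k\le\frac e{2T}(\zeta+[1]_k)\le\frac{7G_j}T\qquad(j=k,k+1).$$
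If also $k<N-1$ and $\alpha_{k+1}\le\ell^2$, both steps are MG steps, and
$$G_j=\alpha_j\langle\lambda\rangle_j/r_j\le\ell^2\langle\lambda\rangle_j/\kappa\qquad(j=k,k+1).$$
So $k$ is $\tau$-clean. At most $1+Z/\ell^2$ indices fail these two extra conditions. By Lemma 4.1, the short steps with $t_k<\alpha_k$ have total length at most $20\ell\bar\kappa Z+\ell+Z/\ell$. This is $O(\Delta)$, because $\bar\kappa\le4\ell^{-4}\log\ell$.

Summing (15)–(17) over the corresponding steps gives $S\le\omega L+\Psi_0-\Psi_N+O(\Delta)$. Finally, $\Psi_N\ge T\log\zeta$ and $\Psi_0\le\psi_0(T)\le T+T\log(\zeta+E_0/T)$. Hence
$$\Psi_0-\Psi_N\le T(1+\Lambda)+T\log(1+K/T)\le T(1+\Lambda)+\sqrt{KT}=O(\Delta).$$

*Third inequality.* Put $F_k=\langle\lambda^{-1}\mathbf 1_{\{\lambda\le1/H\}}\rangle_k$. Since $E_k-F_k\le HG_k$,
$$E_{k+1}\le E_k-(\alpha_k/H)(E_k-F_k).\tag{18}$$
If $\alpha_k>H$, this gives $F_{k+1}\le E_{k+1}\le F_k$. If $\alpha_k\le H$, then $F_{k+1}\le e^{-2\alpha_k/K}F_k$. So $F_k\le R_k$, where
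$$R_k=E_0\exp\Big(-\frac2K\sum_{j<k,\ \alpha_j\le H}\alpha_j\Big).$$
Let $B=(1-2H/K)^{-1}$. We show by induction that $E_k\le BR_k$. A step with $\alpha_k>H$ decreases $E$ and leaves $R$ unchanged. For $\alpha_k\le H$, (18) gives
$$E_{k+1}\le\big((1-\alpha_k/H)B+\alpha_k/H\big)R_k=B(1-2\alpha_k/K)R_k\le BR_{k+1}.$$
Taking $k=N$ yields $2(S+L)\le K\Lambda+K\log B$, and $K\log B=O(\Delta)$. This proves (14). □

To show that $\gamma$ cannot be increased, we construct trajectories on which the three inequalities (14) are nearly tight. They require a cluster of large eigenvalues with specially chosen weights.

**Lemma 4.4** *Let $s,v>0$ and let $M\ge1$ be an integer. There is a finitely supported probability measure $\pi_0$ on the real line such that the probability measures defined by*
$$\pi_{j+1}\propto e^{2sy}(y-\bar y_j)^2\pi_j,\qquad \bar y_j=\int y\,d\pi_j,$$
*satisfy $\operatorname{Var}\pi_j=v$ for $0\le j<M$.*

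**Proof:** For large $R$ and $u\in[v/2,3v/2]^M$, take the support $\{0,R,\dots,MR\}$. Write $P_i^j$ for the mass of $\pi_j$ at $iR$, and define $\pi_0$ by
$$P_{i+1}^0/P_i^0=u_ie^{-2sRi}/((i+1)R)^2\qquad(0\le i<M).$$
We claim that for $j<M$, as $R\to\infty$ and uniformly in $u$,
$$\frac{P_{i+1}^j}{P_i^j}=\frac{u_ie^{-2sR(i-j)}}{((i+1-j)R)^2}(1+o(1))\quad(i\ge j),\qquad \frac{P_i^j}{P_j^j}=o(R^{-2})\quad(i<j).$$
This holds for $j=0$. If it holds for $j$, then $\bar y_j=jR+O(1/R)$ and $\operatorname{Var}\pi_j=u_j+o(1)$. For $i\ge j+1$, the update multiplies the first ratio by $e^{2sR}\big(\frac{i+1-j}{i-j}\big)^2(1+o(1))$. For $i\le j$, it gives $P_i^{j+1}/P_{j+1}^{j+1}=O(R^2e^{-2sR})$. The claim follows by induction.

For large $R$, the continuous map $u\mapsto(u_j+v-\operatorname{Var}\pi_j)_{j<M}$ therefore sends the cube into itself. Brouwer's theorem provides a fixed point, which is the required choice of $u$. □

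Let $\mathcal N_\varepsilon(K,\kappa)$ be the supremum of $N_\varepsilon$ for ASD over all dimensions, all matrices of condition number $K$ and all starting points.

**Theorem 4.5** *For all $\delta\in(0,1)$ and $\varepsilon\in(0,\frac12]$,*
$$\lim_{\beta\to\infty}\liminf_{K\to\infty}\frac{\mathcal N_\varepsilon(K,\beta/K)}K=\lim_{\beta\to\infty}\limsup_{K\to\infty}\frac{\mathcal N_\varepsilon(K,\beta/K)}K=\frac1{2\gamma}\log\frac1\varepsilon.$$

**Proof:** The upper bound follows from Theorem 4.3. For the lower bound, fix $\beta>4$ and $M\ge1$, and put $\xi=2/\beta$. The function
$$\phi(w)=\frac{2(1+w)}{1/\xi+w/\gamma}\qquad(w\ge0)$$
increases strictly from $2\xi<1$ to $2\gamma$. Define $w_-$ by $\phi(w_-)=1$, and set
$$w_+=w_-\Big(\frac{\gamma-1}{1-\xi}\Big)^2,\qquad s=\frac1{\gamma-\xi}\log\frac{\gamma-1}{1-\xi},\qquad v=\frac{(1-\xi)^2+w_-(\gamma-1)^2}{1+w_-}.$$
Take the measures $\pi_j$ of Lemma 4.4. Their recursion commutes with translations, so we may assume that the largest support point is $0$.

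Let $\eta=\kappa/2=\beta/(2K)$. The spectrum consists of a lower cluster $\{\eta\xi,\eta\gamma\}$ and an upper cluster $\{1+\eta y:y\in\operatorname{supp}\pi_0\}$. For large $K$, its endpoints are $1/K$ and $1$. Below, $o(1)$ refers to $K\to\infty$.

Let $w$ denote the ratio of the $\nu_k$-masses at $\eta\gamma$ and $\eta\xi$. By the *upper law* we mean the distribution of $y$ conditional on the upper cluster. Say that the iteration is *in state $j$* if each cluster has mass $\frac12+o(1)$, if $w=w_++o(1)$, and if the upper law tends to the normalization of $e^{-2sy}\pi_j$. Choose $g_0$ in state $0$. We show that state $j<M$ leads to state $j+1$ in three stages.

*A run of MG steps.* In state $j$, $\operatorname{Var}\nu_k=\frac14+o(1)$. A probability measure on $[0,1]$ with mean $\mu$ has variance at most $\mu(1-\mu)$. By Lemma 4.1(a), the mean is therefore $\frac12+o(1)$ uniformly along the ensuing MG run, including its final iterate. The same then holds for the mass of each cluster. So (3) gives, uniformly,
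$$\alpha_k^{MG}=2+o(1),\qquad \alpha_k^{SD}=\frac{1+o(1)}{\eta\phi(w)},\qquad r_k=\kappa\phi(w)(1+o(1)).$$
After $i=O(1/\eta)$ MG steps, $w$ has been multiplied by $e^{-4i\eta(\gamma-\xi)+o(1)}$, and the upper law has been reweighted by $e^{4i\eta y+o(1)}$. Hence the run ends after $(s+o(1))/(2\eta)$ steps, with $w=w_-+o(1)$ and with upper law tending to $\pi_j$.

*One relaxed step.* Its length is $(1+o(1))/\eta$. Up to factors $1+o(1)$, it multiplies the two lower masses by $(1-\xi)^2$ and $(\gamma-1)^2$, and each upper mass by $\eta^{-2}$. Now $w=w_++o(1)$, the lower cluster has mass $\eta^2(v+o(1))$, and the upper law still tends to $\pi_j$.

*One MG step.* At this point $r_k=1+o(1)$, so an MG step is taken, with $1/\alpha_k=1+\eta\bar y_j+o(\eta)$. It multiplies the lower masses by $1+o(1)$ and the upper masses by $\eta^2((y-\bar y_j)^2+o(1))$. Since $\operatorname{Var}\pi_j=v$, the two clusters again have asymptotically equal masses. This is state $j+1$.

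The $M$ cycles take $N=(Ms\xi/2+o(1))K$ steps. Each cycle multiplies the gradient component at $\lambda_1$ by $(1-\xi)e^{-s\xi}+o(1)$. Initially this component carries the fraction $(1+w_+\xi^2/\gamma^2)^{-1}+o(1)$ of $E_0$. Thus
$$\sqrt{E_N/E_0}\ge(1+w_+\xi^2/\gamma^2)^{-1/2}\big((1-\xi)e^{-s\xi}\big)^M+o(1).$$
For large $\beta$, let $M$ be the largest integer for which the main term exceeds $\varepsilon$. As $E_k$ is decreasing, $\liminf_K\mathcal N_\varepsilon(K,\beta/K)/K\ge Ms\xi/2$.

Finally let $\beta\to\infty$. Then $\xi\to0$, $w_+=O(1/\xi)$, and $s\to\omega$ by (13). It follows that $M\xi\to\log(1/\varepsilon)/(1+\omega)$. Since $\omega/(1+\omega)=1/\gamma$, the proof is complete. □

## 5 Concluding remarks and discussions

The estimate (2) is never as good as that of SD, and it deteriorates as $\kappa\to0$. The method itself behaves differently. For $\kappa(1+\delta)\le1$ its error bound is within a factor $1.69$ of that of SD, and under (10) its worst-case factor is strictly smaller than that of SD, MG and BB. By Theorem 4.3, any speed-up factor below $\gamma$ is guaranteed on all sufficiently ill-conditioned quadratics by one fixed small threshold, with no spectral information.

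These results have limits. Theorem 4.3 is of asymptotic interest, since its error term decays slowly. Theorem 4.2 requires the location of a gap. Neither improves on the conjugate gradient bound. Some restriction on the parameters is also necessary in Theorem 3.2: for $c=0.1$, $\delta=\frac12$ and $r_0=\kappa=0.99$, the equality case of Theorem 2.1 gives $\sqrt{E_1/E_0}\ge0.495>1.69\,c$.

Two questions remain open. One is the worst-case asymptotic factor when $\kappa(1+\delta)>1$. The other is whether a speed-up larger than $\gamma$ can be guaranteed for some fixed $\kappa$ as $K\to\infty$, since the examples of Theorem 4.5 use thresholds proportional to $1/K$.
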